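# Second-Order Quantum Minimax Theorem for Pure-State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum minimax theorem guarantees a least favorable prior in models without symmetry, but it does not identify that prior. We identify its limit for $n$ copies of a smooth pure-state model whose complex tangent spaces have constant dimension. The loss is any nondegenerate smooth loss, and all collective measurements are allowed. The main step is an expansion of the optimal Bayes risk one order beyond the Holevo bound. A single measurement attains this expansion for all smooth positive priors after classical post-processing. Least favorable priors then converge to the ground-state density of a Schrödinger operator. For real and for complex models under squared Fubini–Study distance, the operator is $-\Delta+\mathrm{Scal}/6$. On such a model without boundary, the limit is uniform exactly when the scalar curvature is constant.

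## 1 Introduction

Optimal quantum measurements are mostly found in two ways. Group symmetry gives exact solutions for special models [3, 4, 5, 10]. Local asymptotics applies to general models and gives the risk $C(x)/n$, where $C(x)$ is the Holevo bound at the parameter $x$ [6, 7, 8, 9]. Recent work adds Bayesian lower bounds [11] and finite-sample constructions aimed at the Holevo bound [12].

Tanaka [1] proved that the minimax theorem and the existence of least favorable priors need neither symmetry nor asymptotics. He pointed to pure-state models as a place to study these priors, since the uniform distribution need not express ignorance there [1, 2]. First-order theory cannot determine them. The quantity $n^{-1}\int C\,d\pi$ is linear in the prior $\pi$, and in many models it does not depend on $\pi$ at all. The next term of the risk is needed, optimized over all collective measurements.

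In this paper we obtain that term for regular pure-state models (Definition 1). There are three conclusions.

1. The optimal Bayes risk has a second-order expansion, and one measurement attains it for all smooth positive priors (Theorem 1).
2. The second term of the minimax risk is a ground-state energy, and the least favorable priors converge to the ground-state density. The term has order $n^{-2}$ if $C$ is constant or the loss is divided by $C$ (Theorem 2). It has order $n^{-3/2}$ if $C$ has a nondegenerate maximum (Theorem 3).
3. For real and for complex models, the potential is given by the scalar curvature (Theorem 4).

As an example, let Alice send Bob $n$ copies of the qutrit state
$$\psi_z\propto(1,\ tz,\ z^2),\qquad z\in\mathbf C\cup\{\infty\},$$
where $t>0$ is known. Bob estimates $z$ and loses the infidelity. Every smooth positive prior has Bayes risk $1/n+O(n^{-2})$. Our results show that the minimax risk is
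$$\frac1n-\frac{1+\lambda_1(-\Delta+\mathrm{Scal}/8)}{n^2}+o(n^{-2}),$$
and that Alice's optimal strategies converge to the squared first eigenfunction. For $t=\sqrt2$ the model is covariant and $\mathrm{Scal}=4$, in agreement with the exact risk $2/(2n+3)$. In general, $\mathrm{Scal}$ has mean $4$ and equals $8-16/t^4$ at $z=0$. Hence the limit is nonuniform for every other $t$.

In classical statistics, the link between second-order minimaxity and eigenvalue problems is due to Levit [13] and Bickel [14]. Brown's identity [15] is a forerunner, and Butler and Levit [16] treat manifolds. In those works the experiment is given, whereas here it must be optimized. To our knowledge, no such expansion was available for multiparameter quantum models without symmetry.

The lower bound uses the dual formulation of the Bayes problem [17] and the harmonic approximation of semiclassical analysis [18]. The measurement is built by successive corrections, in the spirit of Donaldson's approximately balanced metrics [19].

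Section 2 collects known results. Section 3 describes the decision problem and solves its leading order. Section 4 proves the expansion, and Section 5 treats least favorable priors. The construction of the measurement, Lemma 2, is given in the Appendix.

## 2 Preliminary

We use the following case of Tanaka's theorems.

**Proposition 1** [1]. Consider a continuous, identifiable model on a finite-dimensional Hilbert space, with compact metric parameter and decision spaces and a continuous loss. The minimax risk equals the supremum of the Bayes risks, and some prior attains the supremum.

Such a prior is called *least favorable*.

We also use two standard facts about an irreducible finite system of canonical operators $R_a$ (see [3] for Gaussian states).

* **(G1)** Every positive semidefinite matrix with imaginary part $[R_a,R_b]/2i$ is the second-moment matrix of a centered Gaussian state.
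* **(G2)** A positive definite quadratic form in the $R_a$ has discrete spectrum and a simple ground state $e$. This state is a centered Gaussian and depends smoothly on the form. The form preserves the span of the vectors $R_{a_1}\cdots R_{a_j}e$, $j\le d$, for each $d$.

Finally, positive trace-class operators satisfy the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ [20].

Inner products are linear in the second argument. The letter $c$ denotes positive constants that may change from line to line.

## 3 Pure-state estimation

### 3.1 Models

Let $X$ be a compact connected $k$-dimensional manifold without boundary. Let $x\mapsto\rho_x=|\psi_x\rangle\langle\psi_x|$ be a smooth embedding into the pure states of a finite-dimensional space $\mathcal H$. For $v,v'\in T_xX$, put
$$l(v)=(1-\rho_x)\partial_v\psi_x,\qquad \langle l(v),l(v')\rangle=g(v,v')+i\sigma(v,v').$$
The Fubini–Study metric $g$ defines all Riemannian notions below, including the volume $dx$. The form $\sigma$ is the Berry curvature, up to a factor.

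Let
$$D_x=\{v:\ il(v)\in l(T_xX)\}$$
be the complex tangent space, with complex structure defined by $l(Jv)=il(v)$. The complex-linear extension of $l$ has kernel $N_x=\{v+iJv:v\in D_x\}$. Note that $\sigma(D_x,D_x^\perp)=0$.

**Definition 1.** The model is *regular* if $\dim D_x$ is constant. It is *complex* if $D_x=T_xX$ for all $x$. It is *real* if all $\psi_x$ can be chosen real in a fixed basis.

We assume regularity throughout. Complex models are the coherent models of Fujiwara and Nagaoka [21], and they include all smooth projective varieties. Real models and one-parameter models have $D=0$. By transversality, so does a generic embedding when $2\dim\mathcal H>3k$.

The parameter set $\Theta\subseteq X$ is the closure of a connected open set with smooth, possibly empty, boundary. The decision space is $X$.

### 3.2 Loss and risk

**Definition 2.** A *loss* is a continuous function $w:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal, is smooth near it, and satisfies
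$$w(x,\exp_xz)=W_x(z,z)+O(|z|^3),\qquad W_x>0.$$

For a POVM $M$ on $\mathcal H^{\otimes n}$ with outcomes in $X$, set
$$R_M(x)=\int w(x,u)\,\mathrm{Tr}\,\rho_x^{\otimes n}M(du),\qquad r_n(\pi)=\inf_M\int R_M\,d\pi .$$

We use Matsumoto's form of the Holevo bound for pure states [6]:
$$C(x)=\min\Big\{\mathrm{Tr}\,WV:\ V^{ij}=\langle a^i,a^j\rangle\in\mathbf R,\quad 2\,\mathrm{Re}\langle a^i,l(\partial_j)\rangle=\delta^i_j\Big\}.\tag{1}$$
The vectors $a^i$ may lie in any Hilbert space containing the range of $l$. Lemma 1 shows that the minimizing matrix $V$ is unique and smooth in $x$. We write
$$\Lambda=VWV .$$

### 3.3 Amplitudes

A vector $m\in\mathcal H^{\otimes n}$ has the amplitude $s_m(x)=\langle m,\psi_x^{\otimes n}\rangle$. A *section* is a function that transforms in this way under changes of the phase of $\psi_x$. On sections, define
$$P_v=-in^{-1/2}\big(\partial_v-n\langle\psi,\partial_v\psi\rangle\big),\qquad B=(P_\nu)_{\nu\in N},$$
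where $P_v$ is extended complex-linearly in $v$. Since $l(\nu)=0$ for $\nu\in N$, every rank-one POVM $\{|m\rangle\langle m|\}$ satisfies
$$Bs_m=0,\qquad \sum_m s_m(x)\overline{s_m(y)}=K_n(x,y):=\langle\psi_y,\psi_x\rangle^n.\tag{2}$$

The *scaled coordinates* at $u$ are given by $x=\exp_u(z/\sqrt n)$, with phases chosen so that $\langle\psi_u,\psi_x\rangle>0$. In these coordinates the leading term of $P_v$ is
$$p_v=-i\partial_v-\sigma(z,v),\qquad [p_v,p_{v'}]=2i\sigma(v,v').$$

### 3.4 The tangent oscillator

Fix $u$ and work in $L^2(T_uX)$. Put $b=(p_\nu)_{\nu\in N}$, let $\mathcal F=\ker b$, and let $\Pi$ be the projection onto $\mathcal F$. We have
$$p_\nu(fe^{-|z|^2/2})=-i(\partial_\nu f)e^{-|z|^2/2}.$$
Thus $\mathcal F$ is the tensor product of the Bargmann space of $D$ with $L^2(D^\perp)$. The operators $\Pi z^i\Pi$ and $p_a$, $a\in D^\perp$, form an irreducible canonical system on $\mathcal F$.

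Let $\mathcal P$ be the space of polynomials annihilated by all $\partial_\nu$. For a polynomial $Z$ on $D^\perp$, let $Z(p)$ be its Weyl-ordered operator. Quadratic forms on $D^\perp$ are extended by zero on $D$.

**Lemma 1.** There is a positive definite form $A$ on $D^\perp$, smooth in $u$, such that the normalized ground state $e$ of $\Pi(W(z,z)+p\cdot Ap)\Pi$ on $\mathcal F$ satisfies
$$\langle p_ve,p_{v'}e\rangle=\langle l(v),l(v')\rangle .\tag{3}$$
The covariance matrix of $|e|^2$ is the unique minimizer $V$ in (1). The map $Z\mapsto Z(p)e$ is injective.

*Proof.* For $v\in D$, (3) follows from $be=0$ and the commutation relations. Its imaginary part is automatic. It remains to make the covariance of $p|_{D^\perp}$ equal to the identity.

For $A\ge0$, let $E(A)$ be the bottom of the spectrum. The function $E(A)-\mathrm{Tr}A$ is concave and upper semicontinuous. In the state $e^{-|z|^2/2}$, the covariance of $p|_{D^\perp}$ is $(1+\sigma^T\sigma)/2<1$. Hence the function tends to $-\infty$ at infinity and has a maximizer $A$.

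We claim that $A>0$. By concavity, the ground states for $A+\varepsilon1$ have momentum covariance of trace at most $\dim D^\perp$ on $D^\perp$. Their energies are also bounded. A subsequence therefore converges to a centered Gaussian ground state $e$ for $A$.

Suppose that $A\xi=0$ with $0\ne\xi\in D^\perp$. Then $\xi\cdot z$ commutes with the Hamiltonian, so $\exp(\xi\cdot z)e$ is another ground state. It has the same covariance as $e$ and a nonzero mean position. Its energy is therefore strictly larger, a contradiction.

Stationarity at $A>0$ gives (3). Write $p_ae=\ell_a(z)e$ with $\ell_a$ linear. By (3), the map $a\mapsto\ell_a$ is injective on the complexification of $D^\perp$. Comparing terms of top degree shows that $Z\mapsto Z(p)e$ is injective.

In particular, $(p\cdot A'p)e$ is not a multiple of $e$ when $A'\neq0$. Second-order perturbation theory then shows that the Hessian of $E$ at $A$ is negative definite. So $A$ is unique, and it is smooth by the implicit function theorem.

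By (3), we may identify $l(v)$ with $-ip_ve$. The vectors $a^i=z^ie$ are then feasible in (1). Conversely, let $a^i$ be feasible with Gram matrix $V'$. By (G1), the Gram matrix of $(a^i,il(\partial_j))$ is the second-moment matrix of $(z^i,p_j)$ in a Gaussian state. That state is supported on $\mathcal F$, because $l(\nu)=0$. Hence
$$\mathrm{Tr}\,WV'+\mathrm{Tr}A\ge E(A)=\mathrm{Tr}\,WV+\mathrm{Tr}A,$$
with equality only for the state $e$. ∎

We choose $e(0)>0$ and write
$$E=E(A),\qquad H_0=W(z,z)+p\cdot Ap-E,\qquad H=\Pi H_0\Pi .$$
By compactness, there is $\theta>0$ such that $H\ge\theta$ on $\mathcal F\ominus\mathbf Ce$ for every $u$.

Let $\mathcal G$ be the space of all polynomials times $e$, with degree meaning the degree of the polynomial. Every $f\in\mathcal G$ has a decomposition, linear in $f$,
$$f=\Pi f+b^*v,\qquad \Pi f\in\mathcal Pe,\quad \deg\Pi f\le\deg f,\quad \deg v<\deg f .\tag{4}$$
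Indeed, normalize the components of $b$ to be annihilation operators. Then $\Pi=\sum_\alpha(-1)^{|\alpha|}(b^*)^\alpha b^\alpha/\alpha!$, and each component of $b$ lowers the degree.

## 4 The second-order Bayes risk

A family of kernels $F_n(x,u)$, transforming like $K_n$, is *admissible* if it is supported in a small fixed neighborhood of the diagonal and has expansions
$$F_n=\sum_{j<j_0}n^{-j/2}F_j(u,z)+O(n^{-j_0/2}e^{-c|z|^2})$$
in scaled coordinates. The expansions are required for every $j_0$, together with all derivatives in $u$ and $z$. We suppress the index $n$ and put
$$(F\circ F')(x,y)=n^{k/2}\int F(x,u)\overline{F'(y,u)}\,du .$$

For a smooth family $Z_u$ of real polynomials, $Z(P)$ denotes the symmetric part of the differential operator obtained by contracting its coefficients with iterated derivatives $P$. Its leading term in scaled coordinates is $Z_u(p)$.

The following lemma supplies the measurement.

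**Lemma 2.** There is a smooth family of odd real polynomials $Z_u$ on $D_u^\perp$ with the following property. For every sufficiently large $j_0$, there is an admissible kernel $T$, with $T_0=e$ and $T_j\in\mathcal G$ of parity $(-1)^j$, such that:

1. $BT(\cdot,u)$ is exponentially small in $n$.
2. $T\circ T-K_n=O(n^{-j_0})$, together with derivatives up to order $j_0$.
3. For some admissible $v$,
$$\big(nw(\cdot,u)+P^*AP-E+n^{-1/2}Z(P)\big)T(\cdot,u)=B^*v+O(n^{-1}e^{-c|z|^2}).$$
4. There is a POVM $M_n$ whose outcome distribution in $\rho_x^{\otimes n}$ is within $O(n^{-3})$ of $n^{k/2}|T(x,u)|^2du$ in total variation, uniformly in $x$.

In item 3, $A$ and $E$ are evaluated at the variable point $x$. We fix a large $j_0$. The measurement $M_n$ depends only on the model and the loss.

**Theorem 1.** There are a smooth function $q$ and a smooth vector field $\xi_0$ on $X$ with the following properties. Let $1\le L\le n^{1/3}$.

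(i) Let $\xi$ be a vector field with $|\nabla^j\xi|\le c_jL^{j+1}$ for $j\ge0$. Let $M_n^\xi$ measure $M_n$, obtain $u$, and report $\exp_u((\xi-\xi_0)/n)$. Then, uniformly on $X$,
$$R_{M_n^\xi}=\frac Cn+\frac{q+2\,\mathrm{div}(VW\xi)+W(\xi,\xi)}{n^2}+O(L^3n^{-5/2}).\tag{5}$$

(ii) Let $\pi=\varphi^2dx$ be a prior with $\varphi>0$ and $|\nabla^j\log\varphi|\le c_jL^j$ for $j\ge1$. Then
$$\boxed{\,r_n(\pi)=\frac1n\int C\varphi^2dx+\frac1{n^2}\int\big(q\varphi^2-4\nabla\varphi\cdot\Lambda\nabla\varphi\big)dx+O(L^3n^{-5/2}).}\tag{6}$$
This value is attained, up to the remainder, by $M_n^\xi$ with $\xi=2V\nabla\log\varphi$.

The implied constants depend only on the model, the loss and the $c_j$.

For a fixed prior, take $L=1$. Larger $L$ allows priors that vary with $n$, which we need in Section 5. In the proof we write $\delta=L/\sqrt n$.

*Proof of (i).* Fix $x$ and put $y=\sqrt n\exp_x^{-1}u$. By Lemma 2, up to a negligible error, $y$ has density
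$$|e(y)|^2\big(1+n^{-1/2}Q_1(y)+n^{-1}Q_2(y)\big)+O(n^{-3/2}e^{-c|y|^2}),$$
where $Q_1,Q_2$ are polynomials and $Q_1$ is odd. Reporting $\exp_u(\xi/n)$ replaces $y$ by
$$y+n^{-1/2}\xi(x)+n^{-1}\nabla_y\xi+O(\delta^3(1+|y|^2)).$$
Insert this into the fourth-order Taylor expansion of $w$. The term of order $n^{-1/2}$ is odd and integrates to zero. Since $|e|^2$ has covariance $V$, the risk multiplied by $n$ equals
$$C+n^{-1}\big(q_0+2W(\xi_0,\xi)+W(\xi,\xi)+2\,\mathrm{div}(VW\xi)\big)+O(\delta^3).$$
Here $q_0$ and $\xi_0$ are smooth and independent of $\xi$. Replacing $\xi$ by $\xi-\xi_0$ gives (5), with
$$q=q_0-W(\xi_0,\xi_0)-2\,\mathrm{div}(VW\xi_0).$$

*Proof of (ii).* Put $\gamma=\nabla\log\varphi$. Integration by parts gives
$$\int\big(2\,\mathrm{div}(VW\xi)+W(\xi,\xi)\big)\varphi^2
=\int W(\xi-2V\gamma,\xi-2V\gamma)\varphi^2-4\int\nabla\varphi\cdot\Lambda\nabla\varphi .$$
So the right side of (6) is the least average risk of the estimators $M_n^\xi$, up to the remainder. It suffices to show that one of them is optimal among all POVMs up to $O(\delta^3/n)$.

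*Step 1: the shift.* At each $u$ there are unique $a\in D_u^\perp$ and $\xi\in T_uX$, linear in $\gamma(u)$, such that
$$\Pi\big\{(\gamma\cdot z)H_0+H_0(\gamma\cdot z)+p_a-2W(\xi,z)\big\}e=0.\tag{7}$$
To see this, use (4) and $He=0$ to write $H_0e=b^*v_0$ with $\deg v_0\le1$. The first two terms of (7) contribute
$$2\Pi[\gamma\cdot z,b^*]v_0+\Pi[H_0,\gamma\cdot z]e.$$
This is an odd element of $\mathcal Pe$ of degree at most one. Such elements form a real space of dimension $k+\dim D^\perp$. The map $(a,\xi)\mapsto\Pi(p_a-2W(\xi,z))e$ into this space is injective, since a nonzero real combination of canonical operators has no null vector. It is therefore bijective.

Put $\hat u=\exp_u(\xi/n)$. The map $u\mapsto\hat u$ is homotopic to the identity of the closed manifold $X$, so it is onto.

*Step 2: the dual form.* Let $\mathcal Z=n^{-1/2}\tilde Z(P)$, where $\tilde Z(p)=Z(p)+p_a$. For smooth sections $f$, define
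$$Y(f)=\int(E+\mu)|f|^2-\langle Pf,APf\rangle-\langle f,\mathcal Zf\rangle-\theta^{-1}\|\mathcal Zf\|^2,$$
$$h_u(f)=n\int w(x,\hat u)|f(x)|^2dx-Y(f).$$
The function $\mu$ is chosen next. The form $Y$ does not depend on $u$.

Let $f_u$ be $\varphi T(\cdot,u)$, normalized in $L^2$. Expand $h_u(f_u)$ with $\mu=0$ in scaled coordinates. The bound $|\log(\varphi(x)/\varphi(u))|\le c\delta|z|$ and the Gaussian decay of $T$ control the remainders.

The leading term is $\langle e,He\rangle=0$, and the first-order term vanishes by parity. The second-order term is $n^{-1}$ times an expression with smooth coefficients, made of terms at most quadratic in $\gamma(u)$ and terms linear in $\nabla\gamma(u)$. Call this term $\mu(u)$. The remainder is $O(\delta^3)$.

We have $\mu=O(\delta^2)$ and $\mu(x)-\mu(u)=O(\delta^3|z|)$. With this choice of $\mu$,
$$|h_u(f_u)|\le c\delta^3.\tag{8}$$

Let $\mathbf H_u$ be the differential operator of $h_u$. Up to $O(\delta^2e^{-c|z|^2})$, the section $\varphi(u)^{-2}\varphi\mathbf H_u\varphi T(\cdot,u)$ is the sum of two terms. One is the left side of Lemma 2(3). The other is $n^{-1/2}$ times the braces in (7), applied to $e$. By (4) and (7),
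$$\varphi(u)^{-2}\varphi\mathbf H_u\varphi T(\cdot,u)=B^*v'+O(\delta^2e^{-c|z|^2}),\qquad v'=O(e^{-c|z|^2}).$$
Write $B_\varphi=\varphi B\varphi^{-1}$. Pairing this identity with $f/\varphi$ gives, for the sesquilinear form of $h_u$,
$$|h_u(f_u,f)|\le c\delta^2\|f\|+c\|B_\varphi f\|.\tag{9}$$

*Step 3: a spectral gap.* For large $n$ and all $f\perp f_u$,
$$h_u(f)+c\|B_\varphi f\|^2\ge\tfrac\theta2\|f\|^2.\tag{10}$$
Suppose not. Then there are sequences $n\to\infty$, $u\to u_0$ and unit sections $f\perp f_u$ violating (10) with $c\to\infty$. We have
$$\langle f,\mathcal Zf\rangle+\theta^{-1}\|\mathcal Zf\|^2\ge-\theta/4.$$
It follows that $\|B_\varphi f\|\to0$, and that $\langle Pf,APf\rangle$ and $n\int w(x,\hat u)|f|^2$ are bounded.

In scaled coordinates, the last bound makes $|f|^2$ tight. The operators $P_\nu$, $\nu\in N$, and $P_a$, $a\in D^\perp$, form an elliptic system, and $B_\varphi=B+O(\delta)$. Hence $f$ is bounded in $H^1_{\rm loc}$. A subsequence converges in $L^2$ to a unit vector $f_\infty\in\mathcal F$ orthogonal to $e$. By lower semicontinuity,
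$$\liminf h_u(f)\ge\langle f_\infty,Hf_\infty\rangle-\theta/4\ge3\theta/4,$$
a contradiction.

Now let $B_\varphi f=0$, and write $f=\alpha f_u+f'$ with $f'\perp f_u$. By Lemma 2(1), $\|B_\varphi f'\|\le e^{-cn}|\alpha|$. Equations (8)–(10) give
$$h_u(f)\ge-c\delta^3|\alpha|^2-c\delta^2|\alpha|\|f'\|+\tfrac\theta2\|f'\|^2\ge-c\delta^3\|f\|^2.\tag{11}$$

*Step 4: comparison with any POVM.* By continuity of $w$ and spectral decomposition, it suffices to consider finite rank-one POVMs. Each outcome $m$ reports a point $\hat u_m$, by Step 1. Apply (11) to $f=\varphi s_m$ and sum over $m$. This gives
$$n\int R_M\,d\pi\ge\mathcal Y-c\delta^3,\qquad \mathcal Y=\sum_mY(\varphi s_m).$$
By (2), $\mathcal Y$ is expressed through finitely many derivatives of $K_n$ on the diagonal. It is therefore the same for all POVMs.

The coefficients in that expression grow at most like a fixed power of $n$. Lemma 2(2) thus gives
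$$n^{k/2}\int Y(\varphi T(\cdot,u))\,du=\mathcal Y+O(n^{-2}).$$
By (8) and Lemma 2(4), measuring $M_n$ and reporting $\hat u$ has average risk $(\mathcal Y+O(\delta^3))/n$. This estimator is $M_n^{\xi+\xi_0}$, which completes the proof. ∎

## 5 Least favorable priors

### 5.1 Convergence to ground states

We first explain how to apply (6) to priors that vanish. Let $f$ be smooth on a compact smooth domain, positive inside and zero on the boundary. Put $f_\varepsilon=fe^{-\varepsilon/f}$, extended by zero. Then $f_\varepsilon\to f$ in $H^1$ as $\varepsilon\to0$. For fixed $\varepsilon$ and $s$,
$$|\nabla^j\log(f_\varepsilon^2+n^{-s})|\le c_j(\log n)^{2j}.\tag{12}$$
Indeed, $|\nabla^jf_\varepsilon^2|\le cf^{-2j}f_\varepsilon^2$. This suffices where $f\ge\varepsilon/(s\log n)$. Elsewhere the right side is at most $ce^{-\varepsilon/f}\le cn^{-s}$. For large $s$, adding $n^{-s}$ to the density changes the Bayes risk by $O(n^{-3})$.

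The next theorem measures the risk relative to the Holevo bound. When $C$ is constant, this only rescales the loss.

**Theorem 2.** Let $\lambda$ be the lowest eigenvalue of
$$-4\,\mathrm{div}(\Lambda\nabla\varphi)-q\varphi=\lambda C\varphi\ \text{ in }\Theta,\qquad \varphi|_{\partial\Theta}=0,$$
and let $\varphi_*$ be its eigenfunction, with $\int C\varphi_*^2dx=1$. For the loss $w(x,u)/C(x)$, the minimax risk on $\Theta$ is
$$\frac1n-\frac\lambda{n^2}+o(n^{-2}).$$
Every sequence of least favorable priors converges weakly to $C\varphi_*^2dx$.

*Proof.* The prior $C\varphi^2dx$ with loss $w/C$ gives the same average risks as the measure $\varphi^2dx$ with loss $w$. If $\Theta=X$, the lower bound follows from (6) with $\varphi=\varphi_*$. Otherwise, use (12) with $f=\varphi_*$ and $L=(\log n)^2$, and then let $\varepsilon\to0$.

For the upper bound, let $F$ be smooth, and let $\lambda(t)$ be the lowest eigenvalue when $q$ is replaced by $q-tCF$. If $\partial\Theta$ is nonempty, solve this eigenvalue problem on a slightly larger domain. Its eigenfunction $\varphi$ is positive on $\Theta$, and its eigenvalue is within any prescribed $\varepsilon$ of $\lambda(t)$.

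Take a smooth field $\xi$ equal to $2V\nabla\log\varphi$ near $\Theta$. Then
$$2\,\mathrm{div}(VW\xi)+W(\xi,\xi)=4\,\mathrm{div}(\Lambda\nabla\varphi)/\varphi .$$
By (5), uniformly on $\Theta$,
$$\frac{R_{M_n^\xi}}C\le\frac1n+\frac{tF-\lambda(t)+\varepsilon+o(1)}{n^2}.\tag{13}$$
The case $t=0$ proves the upper bound.

Let $\pi_n$ be least favorable. By Proposition 1, its Bayes risk is the minimax risk. Integrating (13) against $\pi_n$ gives
$$\liminf_n\ t\int F\,d\pi_n\ge\lambda(t)-\lambda(0).$$
The lowest eigenvalue is simple, so $\lambda'(0)=\int FC\varphi_*^2dx$. Letting $t\to0$ from both sides proves the convergence. ∎

If $C$ varies and the loss is left as it is, the second term has a different order.

**Theorem 3.** Suppose that $C$ attains its maximum on $\Theta$ only at an interior point $x_0$, and that
$$C(\exp_{x_0}z)=C_0-z\cdot\Gamma z+O(|z|^3),\qquad\Gamma>0.$$
Let $S>0$ solve $S\Lambda S=\Gamma$, with $\Lambda$ evaluated at $x_0$. The minimax risk for the loss $w$ is
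$$\frac{C_0}n-\frac{2\,\mathrm{Tr}(\Lambda^{1/2}\Gamma\Lambda^{1/2})^{1/2}}{n^{3/2}}+o(n^{-3/2}).$$
Under every sequence of least favorable priors, $y=n^{1/4}\exp_{x_0}^{-1}x$ converges in distribution to $N(0,S^{-1})$.

*Proof.* Choose $y$ measurably on $X$, with $|y|=n^{1/4}\mathrm{dist}(x,x_0)$. All tensors below are evaluated at $x_0$. The oscillator $-4\,\mathrm{div}\Lambda\nabla+y\cdot\Gamma y$ has ground state $e^{-y\cdot Sy/4}$. Its energy $\lambda_0=2\,\mathrm{Tr}\,\Lambda S$ is the constant in the statement.

For the lower bound, use a prior with density proportional to $f_\varepsilon(y)^2$, where $f$ is the Dirichlet ground state of the oscillator on a large ball. By (12), Theorem 1 applies with $L=n^{1/4}(\log n)^2$, and its remainder is $o(n^{-3/2})$. The Bayes risk is therefore $C_0/n$ minus $n^{-3/2}$ times the Rayleigh quotient of $f_\varepsilon$, up to $o(n^{-3/2})$. These quotients approach $\lambda_0$.

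For the upper bound, take $\xi=n^{1/4}\omega(y)$ with $\omega$ smooth and compactly supported. Equation (5) gives, uniformly,
$$R_{M_n^\xi}(x)=\frac{C(x)}n+\frac{2\,\mathrm{div}(VW\omega)+W(\omega,\omega)+o(1)}{n^{3/2}} .$$
The field $\omega_0=-VSy$ satisfies $2\,\mathrm{div}(VW\omega_0)=-\lambda_0$ and $W(\omega_0,\omega_0)=y\cdot\Gamma y$.

Put $\omega=(1-\varepsilon)\chi(y/r)\omega_0$, where $0\le\chi\le1$ is a cutoff equal to one on the unit ball. The cutoff changes the divergence by a bounded amount, and only where $|y|\ge r$. Also $\sqrt n(C_0-C(x))\ge c|y|^2$ on $\Theta$. For large $r$ we obtain
$$n^{3/2}\big(R_{M_n^\xi}-C_0/n\big)\le-(1-\varepsilon)\lambda_0-c\varepsilon|y|^2+o(1).\tag{14}$$
This proves the upper bound.

Integrating (14) against least favorable priors shows that the second moments of $y$ are bounded. Let $\pi_\infty$ be a limit of their distributions. Add $t\omega_1$ to $\omega$, where $\omega_1$ is smooth and compactly supported. Integrate again, and let $\varepsilon\to0$, taking $r$ large. This gives
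$$\int\big\{2t\,\mathrm{div}(VW\omega_1)+2tW(\omega_0,\omega_1)+t^2W(\omega_1,\omega_1)\big\}\,d\pi_\infty\ge0 .$$
The coefficient of $t$ must vanish. Thus $\int(\mathrm{div}\,\eta-\eta\cdot Sy)\,d\pi_\infty=0$ for all test fields $\eta=VW\omega_1$. This says that the distribution $e^{y\cdot Sy/2}\pi_\infty$ has zero gradient, so $\pi_\infty=N(0,S^{-1})$. ∎

**Remark.** For the infidelity, $C=\frac12\sum_j(1+\sqrt{1-\beta_j^2})^{-1}$, where $\beta_1,\dots,\beta_k$ are the singular values of $\sigma$ [6]. In this sense, Theorem 3 places the least favorable priors where the Berry curvature is largest.

### 5.2 Connection with scalar curvature

For real and for complex models, $C$ is constant under the natural losses, and $q$ has a closed form. Let $\lambda_1$ denote the lowest eigenvalue on $\Theta$, with the Dirichlet condition if there is a boundary.

**Theorem 4.** Let $w=\mathrm{dist}^2$. Put $\tau=1/4$ for a real model and $\tau=1/2$ for a complex model. Then $V=\tau1$ and $q=-\frac23\tau^2\,\mathrm{Scal}$. The minimax risk is
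$$\frac{k\tau}n-\frac{4\tau^2}{n^2}\,\lambda_1\Big(-\Delta+\frac{\mathrm{Scal}}6\Big)+o(n^{-2}),$$
and least favorable priors converge to the squared normalized ground state of this operator.

For a complex model and $w=1-|\langle\psi_u,\psi_x\rangle|^2$, the same conclusions about the risk and the priors hold with the operator
$$-\Delta+\frac{\mathrm{Scal}+k(k+2)}8 .$$
In each case, if $\Theta=X$, the limiting prior is uniform if and only if $\mathrm{Scal}$ is constant.

*Proof.* In the real case, $A=\frac14\cdot1$ and $e\propto e^{-|z|^2}$. In the complex case, $A=0$ and $e\propto e^{-|z|^2/2}$. This gives $V$. Appendix A.4 shows that $T_1=0$ in both cases. Since $VW$ is parallel and $w$ has no cubic term, $\xi_0=0$. Thus $q$ is the second coefficient of $R_{M_n}$.

Consider the functions $|T|^2$ and $n\,\mathrm{dist}^2|T|^2+\overline{PT}\cdot APT$ of $(x,u)$. Each is a function of $\sqrt n\,\mathrm{dist}(x,u)$, plus a term of order $n^{-1}$, plus $O(n^{-3/2}e^{-c|z|^2})$. Distance is symmetric, and exchanging $x$ and $u$ replaces $z$ by $-z$ to leading order. So the scaled integrals over $u$ and over $x$, with the other variable fixed at the same point, agree up to $O(n^{-3/2})$.

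By Lemma 2, the integrals over $u$ are $1$ and $nR_{M_n}+\mathrm{Tr}A$, up to negligible errors. Hence $nR_{M_n}(u)+\mathrm{Tr}A$ is, up to $O(n^{-3/2})$, the Rayleigh quotient of $T(\cdot,u)$ for $n\,\mathrm{dist}^2+P^*AP$.

Since $He=0$, changing $T_2$ by an element of $\mathcal Pe$ does not affect this quotient at order $n^{-1}$. We may therefore replace $T$ by $e^{-n\,\mathrm{dist}^2}$ in the real case and by $K_n$ in the complex case.

We now use unscaled normal coordinates. The volume density is $1-\mathrm{Ric}(z,z)/6+O(|z|^3)$. Let $z\sim N(0,t1)$ with $t=\tau/n$. For a homogeneous polynomial $Q$ of degree $j$,
$$\mathrm{Cov}(|z|^2,Q)=jt\,\mathbf EQ,\qquad j\,\mathbf EQ=t\,\mathbf E\Delta_0Q,$$
where $\Delta_0$ is the flat Laplacian.

In the real case, the Rayleigh quotient is $2n$ times the mean of $\mathrm{dist}^2$. It equals
$$2n\big(kt-t^2\,\mathrm{Scal}/3\big)=k/2-\mathrm{Scal}/(24n)$$
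to the required order. Subtracting $\mathrm{Tr}A=k/4$ gives $q=-\mathrm{Scal}/24$.

In the complex case, write
$$-\log|\langle\psi_u,\psi_x\rangle|^2=|z|^2+Q(z)+O(|z|^5),$$
with $Q$ quartic. The left side is a Kähler potential, so its Laplacian is the constant $2k$. Since $\Delta|z|^2=2k-\frac23\mathrm{Ric}(z,z)+O(|z|^3)$, we get $\Delta_0Q=\frac23\mathrm{Ric}(z,z)$ and $\mathbf EQ=t^2\,\mathrm{Scal}/6$. The mean of $\mathrm{dist}^2$ is, to the required order,
$$kt-\mathrm{Cov}\big(|z|^2,\ nQ+\mathrm{Ric}(z,z)/6\big)=\frac k{2n}-\frac{\mathrm{Scal}}{6n^2}.$$

Finally, the infidelity equals $|z|^2+Q-|z|^4/2+O(|z|^5)$. The construction of $T$ uses only the third-order jet of $w$, so $T$ is unchanged. The quartic terms add $\mathrm{Scal}/24-k(k+2)/8$ to $q$.

Theorem 2 now gives the risks and the priors. On $X$, the ground state is constant exactly when the potential is constant. ∎

**Example.** The full pure-state model on $\mathbf C^{m+1}$ has $k=2m$ and $\mathrm{Scal}=4m(m+1)$. Theorem 4 gives the minimax infidelity $m/n-m(m+1)/n^2+o(n^{-2})$. This agrees with the exact covariant value $m/(n+m+1)$ [4, 5]. If the state is known to lie in a smooth region $\Theta$, the risk decreases by a further $\lambda_1(-\Delta)/n^2+o(n^{-2})$.

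## 6 Concluding remarks

For regular pure-state models, the choice of measurement and the choice of prior separate through second order. The measurement determines the potential $q$, and the prior enters only through a classical shift of the outcome. This separation turns the search for Tanaka's least favorable priors into an eigenvalue problem. In general, $q$ is obtained from finitely many derivatives of the model and the loss by the finite-dimensional equations of Lemma 1 and the Appendix. We have evaluated it in closed form only in the cases of Theorem 4.

The proof does not cover points where $\dim D_x$ jumps, mixed states, or restricted classes such as separable POVMs. For a restricted class, (6) remains a lower bound, and it would be useful to know how much the second term increases.

## Appendix A. Proof of Lemma 2

### A.1 Lifts and compositions

Put $\zeta_u(x)=\psi_x/\langle\psi_u,\psi_x\rangle-\psi_u$. This is a holomorphic chart of projective space, so $\partial_\nu\zeta_u=0$ for $\nu\in N_x$. In scaled coordinates,
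$$\sqrt n\,\zeta_u=l(z)+O(n^{-1/2}|z|^2),\qquad K_n(x,u)=(1+|\zeta_u|^2)^{-n/2}.$$

Each $F\in\mathcal P$ can be written as $\tilde F(l(z))$, with $\tilde F$ a holomorphic polynomial on the complex span of $l(T_uX)$. Extend $\tilde F$ to $\psi_u^\perp$ by orthogonal projection. Write $e=e(0)\exp(-|z|^2/2+G)$ with $G\in\mathcal P$ quadratic. Define the *lift* of $Fe$ by
$$[Fe](x,u)=\chi(x,u)\,e(0)\,K_n(x,u)\,(\tilde F\exp\tilde G)(\sqrt n\,\zeta_u(x)),$$
where $\chi$ is a cutoff equal to one near the diagonal.

If $\chi$ has small support, the total exponent has real part at most $-cn\,\mathrm{dist}^2$. Taylor's formula shows that $[Fe]$ is admissible, with leading coefficient $Fe$ and all coefficients in $\mathcal G$. Each factor $n^{-1/2}$ changes the parity in $z$. Only the derivative of $\chi$ contributes to $B[Fe]$, so item 1 holds for every sum of lifts.

To expand a composition, use scaled coordinates at $y$, in which $x$ and $u$ have coordinates $z$ and $a$. The phase of $K_n(x,u)$ has leading term $e^{i\sigma(a,z)}$. Taylor expansion under the integral shows that $[f]\circ[f']$ is admissible, with leading coefficient
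$$\int e^{i\sigma(a,z)}f(z-a)\overline{f'(-a)}\,da=\langle f',e^{ip_z}f\rangle .\tag{15}$$
For $f=f'=e$, this is $e^{-|z|^2/2}$ by (3). By Gaussian integration, all coefficients of all such compositions are polynomials times $e^{-|z|^2/2}$. The same holds for $K_n$, which is exponentially small away from the diagonal.

Let $T$ be a sum of lifts with leading term $[e]$. The kernel $K_n-T\circ T$ is Hermitian and is annihilated by $B$ up to an exponentially small error. Its first nonzero coefficient $\mathcal E$ therefore satisfies
$$b\mathcal E=0,\qquad \mathcal E(-z)=\overline{\mathcal E(z)}.$$
The polynomial $e^{|z|^2/2}\mathcal E$ is thus both holomorphic and antiholomorphic along $D$. It depends only on the component in $D^\perp$. If its degree is at most $d$, then $\mathcal E$ is determined by the real numbers
$$Z'(-i\partial)\mathcal E(0),\qquad Z'\in\mathcal R_d,$$
where $\mathcal R_d$ is the space of real polynomials on $D^\perp$ of degree at most $d$.

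Adding $n^{-j/2}[\eta]$ to $T$, with $\eta\in\mathcal Pe$, leaves the lower coefficients of $T\circ T$ unchanged. It changes the $j$th coefficient by
$$\mathcal L\eta(z)=\langle e,e^{ip_z}\eta\rangle+\langle\eta,e^{ip_z}e\rangle .$$
This function has the two properties of $\mathcal E$ above, because the translations in (15) commute with $p$. Its degree is at most $\deg\eta$. Consequently, for degrees at most $d$, the equation $\mathcal L\eta=\mathcal E$ is equivalent to
$$2\,\mathrm{Re}\langle Z'(p)e,\eta\rangle=Z'(-i\partial)\mathcal E(0)\qquad\text{for all }Z'\in\mathcal R_d.\tag{16}$$

### A.2 Proof of items 2 and 3

The first correction has to serve both items. Let $\mathcal E_1$ be the coefficient of $n^{-1/2}$ in $K_n-[e]\circ[e]$. It is odd.

The kernel $(nw(\cdot,u)+P^*AP-E)[e]$ has leading coefficient $H_0e=b^*v_0$. Subtract $B^*(\chi v_0)$, where $v_0$ is read in scaled coordinates. The difference has the form $n^{-1/2}\beta+O(n^{-1}e^{-c|z|^2})$, with $\beta\in\mathcal G$ odd.

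Let $d$ bound the degrees of $\beta$ and $\mathcal E_1$. For odd $Z\in\mathcal R_d$, put
$$\eta_1=-H^{-1}\big(Z(p)e+\Pi\beta\big).\tag{17}$$
By (G2), this is an odd element of $\mathcal Pe$ of degree at most $d$.

Insert (17) into (16), with $\mathcal E=\mathcal E_1$. The equations with even $Z'$ hold by parity. Those with odd $Z'$ form a square linear system for $Z$, with bilinear form
$$-2\,\mathrm{Re}\langle Z'(p)e,H^{-1}Z(p)e\rangle .$$
This form is negative definite by the injectivity in Lemma 1. The system therefore has a unique solution, smooth in $u$.

Take $T=[e]+n^{-1/2}[\eta_1]$. Then $T\circ T$ agrees with $K_n$ through order $n^{-1/2}$. After $B^*(\chi v_0)$ is subtracted, the coefficient of $n^{-1/2}$ on the left of item 3 is $\beta+H_0\eta_1+Z(p)e$. Its projection onto $\mathcal F$ vanishes by (17). By (4) it equals $b^*v_1$, so item 3 holds with $v=\chi(v_0+n^{-1/2}v_1)$.

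For $j\ge2$, suppose that $T\circ T$ and $K_n$ agree below order $n^{-j/2}$. Solve (16) for the next error with $\eta_j=Z_j(p)e$. The bilinear form is now $2\,\mathrm{Re}\langle Z'(p)e,Z_j(p)e\rangle$, which is positive definite. The solution is smooth in $u$ and has parity $(-1)^j$. Add $n^{-j/2}[\eta_j]$ to $T$.

These corrections do not affect item 3. Each derivative costs at most a factor $n$, so finitely many corrections give item 2.

### A.3 Proof of item 4

Choose the phases measurably, and define Hilbert–Schmidt operators on $L^2(X)$ by
$$\Psi f=\int f(x)\psi_x^{\otimes n}dx,\qquad \Phi f=n^{k/4}\int f(x)T(x,\cdot)\,dx .$$
The operators $\Psi^*\Psi$ and $\Phi^*\Phi$ have kernels $K_n$ and $T\circ T$. The trace norm of a smooth kernel is bounded by finitely many of its derivatives in local trivializations. Item 2 therefore gives $\|\Psi^*\Psi-\Phi^*\Phi\|_1=O(n^{-j_0})$.

Let $U_\Psi$ and $U_\Phi$ be the polar parts, and put $U=U_\Phi U_\Psi^*$. This is a contraction from $\mathcal H^{\otimes n}$ to $L^2(X)$. By the Powers–Størmer inequality,
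$$\int\big\|U\psi_x^{\otimes n}-n^{k/4}T(x,\cdot)\big\|^2dx=\|U\Psi-\Phi\|_2^2=O(n^{-j_0}).$$
The norm in the integrand is $O(n)$-Lipschitz in $x$. For large $j_0$, it is therefore $O(n^{-3})$ uniformly. Fix $u_0\in X$ and set
$$M_n(\Omega)=U^*1_\Omega U+1_\Omega(u_0)(1-U^*U).$$
This is a POVM. Since $n^{k/4}\|T(x,\cdot)\|=1+O(n^{-j_0})$, it satisfies item 4. ∎

### A.4 Real and complex models

In unscaled normal coordinates,
$$\zeta_u(\exp_uz)=l(z)+\tfrac12\mathrm{II}(z,z)+O(|z|^3),$$
where $\mathrm{II}$ is the second fundamental form. It is orthogonal to $l(T_uX)$ in the real sense. For a real or a complex model, it is also orthogonal in the complex sense. Hence $\langle\zeta_u(x),\zeta_u(y)\rangle$ has no cubic term, and $K_n$, $P$ and $B$ have no term of order $n^{-1/2}$.

Up to the cutoff, $[e]$ is a constant multiple of $K_n$ in the complex case. In the real case it is a constant multiple of $K_n\exp(-\frac n2\mathrm{dist}^2+O(n\,\mathrm{dist}^4))$. The quantities $A$ and $E$ are constant, and the losses in Theorem 4 have no cubic term. Thus $\mathcal E_1=\beta=0$, which gives $Z=0$, $\eta_1=0$ and $T_1=0$.
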